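# The Query Cost of a Likelihood-Ratio Test for Comparing Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of comparing two misspecified latent variable models by expected log-likelihood, when the models are accessed as black boxes. We first give a likelihood-ratio test with finite-sample type-I error control. It uses simulators, posterior samplers and conditional scores, assumes known moment bounds, and estimates no marginal likelihood. Suppose that the two models lie within Kullback–Leibler divergences $K_P$ and $K_Q$ of the data distribution, where $K_Q\ge1$, the difference $K_P-K_Q$ exceeds a constant, and $K_P$ is at most a small multiple of the dimension. For models whose regularity constants are polynomial in the dimension, the worst-case number of queries needed to reject the worse model is
$$\exp\big(K_Q+\sqrt{K_PK_Q}\big),$$
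up to polynomial factors. Our test attains this cost without knowing either divergence. The lower bound holds even when the priors and likelihoods are normalized and every posterior satisfies a log-Sobolev inequality. In the same setting, a confidence interval of unit length costs $\exp(K_P+K_Q)$, while choosing the better model, given the bound $K_Q$, costs $\exp(2K_Q)$.

## 1 Introduction

Latent variable models explain complex observations through unobserved quantities; factor models, mixtures and topic models are familiar examples. Such a model is usually easy to simulate, and its latent variables can often be inferred by Markov chain Monte Carlo (MCMC). Its marginal density, on the other hand, is a high-dimensional integral. Since no model of a complex phenomenon is exactly right, a modeler needs to know which of two imperfect candidates is closer to the data.

The classical answer is the likelihood-ratio test of Vuong (1989), which compares the Kullback–Leibler (KL) divergences from the data distribution to the two models. It requires both marginal densities. One way around this requirement is to change the discrepancy. Bounliphone et al. (2016) compare maximum mean discrepancies using simulations, and Brück et al. (2023) extend that approach to fitted and overlapping models. Kanagawa et al. (2019) compare kernel Stein discrepancies (KSDs) using posterior draws. They regard a likelihood-ratio test as the ideal tool, but argue that the available Monte Carlo estimators are hard to calibrate or expensive. This leaves open whether the difficulty belongs to those estimators or to the problem, and what governs it.

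There is a large literature on the related task of estimating normalizing constants. Importance sampling needs a number of draws exponential in the KL divergence between target and proposal, under a concentration condition (Chatterjee and Diaconis, 2018); Block and Shetty (2026) give a more general characterization. With draws from both distributions, the error of bridge sampling depends on their overlap (Bennett, 1976; Meng and Wong, 1996), and Micaletto (2026) gives finite-sample bounds for this two-sided problem. Annealing inserts intermediate distributions (Gelman and Meng, 1998; Neal, 2001). It has polynomial cost for well-conditioned log-concave targets (Ge et al., 2020), and more generally along paths of small action (Guo et al., 2025). These results concern the distributions being integrated. Model comparison involves a third distribution, that of the data, and asks only for a sign.

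In this article, we show that the worst-case cost of the comparison is set by how misspecified the two models are. Let $K_P>K_Q$ bound the divergences of the worse and the better model. The optimal numbers of queries are as follows.

| Task | Cost, up to polynomial factors |
|---|---|
| Choose the better model, given the bound $K_Q$ | $\exp(2K_Q)$ |
| Reject the worse model with controlled type-I error | $\exp(K_Q+\sqrt{K_PK_Q})$ |
| Give a confidence interval of unit length for the difference | $\exp(K_Q+K_P)$ |

These statements concern black-box models of total dimension $d$ with polynomial moment, smoothness and log-Sobolev constants, in the range $1\le K_Q\le K_P-26$ and $K_P\le cd$. The upper bounds use simulators and untempered posterior samplers. The lower bounds apply to every adaptive procedure, including those that evaluate the normalized prior and likelihood and run their own annealing schemes. The upper bound in the last row is close to classical bridge sampling theory. To our knowledge, the first two exponents, and the optimality of all three for model comparison, have not appeared before.

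Two consequences stand out. If both models are within $O(\log d)$ nats of the data, a calibrated likelihood-ratio test has polynomial cost. But even if one model is within a single nat of the data, rejecting a poor competitor can require $\exp(c\sqrt d)$ queries. Rapid posterior mixing does not remove this cost.

We describe the models and their likelihood ratios in Section 2. Section 3 presents the test, bounds its cost, and states the matching lower bounds. The longer proofs are in Appendix A, with two auxiliary constructions in Appendix B.

## 2 Likelihood ratios and latent variable models

In this section, we specify how the models are accessed. We then show that their log-likelihood ratio can be evaluated up to one unknown additive constant. Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line.

### 2.1 Models and their operations

A model $P$ consists of a prior $P_Z$ and a likelihood $p(x|z)$ on $\mathbb R^D$. Its marginal density is $p(x)=\int p(x|z)\,dP_Z(z)$. Write $\mathbf s_p(x|z)=\nabla_x\log p(x|z)$ for the conditional score and $\mathbb E_{z|x}$ for the posterior expectation. As in Kanagawa et al. (2019), we use the following form of Fisher's identity:
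$$\nabla\log p(x)=\mathbb E_{z|x}[\mathbf s_p(x|z)].\tag{1}$$
The second model $Q$ has latent variable $w$ and marginal density $q$. The data are independent draws from an unknown distribution $R$.

A *query* is one of the following operations:

- obtaining one observation from $R$;
- simulating one observation from either model;
- drawing from either posterior at a chosen point $x$;
- evaluating either conditional score at a chosen point.

**Assumption 1.** The densities $p$ and $q$ are positive and continuously differentiable, and (1) holds for both. For a known $L\ge1$ and every $x$,
$$\mathbb E_{z|x}\|\mathbf s_p(x|z)\|^2\le L^2(1+\|x\|^2),\qquad \mathbb E_{w|x}\|\mathbf s_q(x|w)\|^2\le L^2(1+\|x\|^2).$$
Moreover, $\mathbb E(1+\|x\|^2)^2\le L^2$ under each of $P$, $Q$ and $R$.

### 2.2 Likelihood ratios of latent variable models

Define
$$c_0=\log\frac{q(0)}{p(0)},\qquad \ell(x)=\log\frac{q(x)}{p(x)}-c_0,\qquad \mu=\mathbb E_{x\sim R}[\ell(x)].$$
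We estimate $\ell$ by path sampling (Gelman and Meng, 1998), with the path taken in the observation space.

**Lemma 1.** *Under Assumption 1, let $0<\delta\le1$ and $0<\beta\le1/2$. Each of the following can be estimated to within $\delta$, with probability at least $1-\beta$:*

*(a) the value $\ell(x)$ at a given $x$, using $CL^2(1+\|x\|^2)^2\delta^{-2}\log(1/\beta)$ queries;*

*(b) the mean $\mu$, using $CL^4\delta^{-2}\log(1/\beta)$ queries.*

*Proof.* Draw $u$ uniformly from $[0,1]$, draw $z$ and $w$ from the two posteriors at $ux$, and set
$$\xi=\langle x,\mathbf s_q(ux|w)-\mathbf s_p(ux|z)\rangle .$$
By (1), $\mathbb E[\xi|x]=\ell(x)$. Assumption 1 gives $\mathbb E[\xi^2|x]\le4L^2(1+\|x\|^2)^2$. If $x\sim R$, then $\mathbb E\xi=\mu$ and $\mathbb E\xi^2\le4L^4$.

Let $V$ be the relevant second-moment bound. By Chebyshev's inequality, an average of $m=\lceil8V/\delta^2\rceil$ independent copies errs by more than $\delta$ with probability at most $1/8$. By Hoeffding's inequality, the median of $\lceil8\log(1/\beta)\rceil$ such averages has the required accuracy. $\square$

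**Remark 1.** The last step only needs each average to fail with probability at most $1/4$. Exact posterior draws may therefore be replaced by the outputs of independent MCMC runs, each within total variation distance $1/(16m)$ of its target. This accuracy does not depend on $\beta$. Under smoothness and a log-Sobolev inequality, geometrically convergent samplers are available (Chen et al., 2022).

## 3 A relative likelihood-ratio test

We now turn to the comparison itself. After stating the hypotheses, we construct a test that avoids estimating $c_0$, and show that its cost is optimal.

### 3.1 Problem setup

Let
$$\Delta=\mathbb E_{x\sim R}\Big[\log\frac{q(x)}{p(x)}\Big]=\mu+c_0 .$$
This is finite under Assumption 1. It equals $\mathrm{KL}(R\|P)-\mathrm{KL}(R\|Q)$ when these divergences are finite. For a margin $t\in\mathbb R$ and a resolution $0<\varepsilon\le1$, we test
$$H_0:\Delta\le t\qquad\text{against}\qquad H_1:\Delta\ge t+\varepsilon .$$
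When $t=0$, the null hypothesis says that $P$ fits at least as well as $Q$.

### 3.2 Test procedure

Define the weighted overlap of the models by
$$B(g)=\int\min\{q(x),e^gp(x)\}\,dx,\qquad g\in\mathbb R.$$
The function $B(g)$ is nondecreasing, and $e^{-g}B(g)$ is nonincreasing.

A threshold $\theta$ defines two coins. The *$Q$-coin* simulates $y\sim Q$ and shows heads with probability $\min\{1,e^{\theta-\ell(y)}\}$. The *$P$-coin* simulates $y\sim P$ and shows heads with probability $\min\{1,e^{\ell(y)-\theta}\}$. With $g=\theta+c_0$, direct integration gives
$$\Pr(Q\text{-coin shows heads})=B(g),\qquad \Pr(P\text{-coin shows heads})=e^{-g}B(g).\tag{2}$$
This is the acceptance-ratio identity of Bennett (1976).

To estimate $c_0$, one would tune $\theta$ so that $g$ is near zero. We instead let the data choose the threshold. If $\theta=\mu-t$, then $g=\Delta-t$, so the null hypothesis fails exactly when the $Q$-coin shows heads more often than the $P$-coin. A sequential comparison in the manner of Wald (1947) decides this. Its running time depends on the *larger* of the two probabilities, whereas estimating their ratio requires observing the smaller.

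> **Algorithm 1: Test procedure**
>
> **Input:** models $P,Q$, data from $R$, margin $t$, resolution $\varepsilon$, level $\alpha$.
>
> 1. Set $\delta=\varepsilon/12$, $h=\lceil4\varepsilon^{-1}\log(2/\alpha)\rceil$ and $S=0$.
> 2. Compute $\hat\mu$ by Lemma 1(b) with $\beta=\alpha/4$. Set $\theta=\hat\mu-t-\varepsilon/2$.
> 3. For $j=1,2,\dots$:
>    - Choose one of the two coins uniformly at random and toss it, evaluating $\ell$ by Lemma 1(a) with $\beta=\alpha/(8j^2)$.
>    - On heads, increase $S$ by one for the $Q$-coin and decrease it by one for the $P$-coin.
>    - If $S=h$, reject $H_0$ and stop. If $S=-h$, stop without rejecting.

**Theorem 1 (Level and cost).** *Let Assumption 1 hold and let $0<\alpha\le1/2$. Under $H_0$, Algorithm 1 rejects with probability at most $\alpha$. Under $H_1$, with probability at least $0.99-\alpha$, it rejects within*
$$\frac{CL^4}{\varepsilon^4\,B(\Delta-t)}\,\log\frac1\alpha\,\log\frac{2}{\alpha\varepsilon B(\Delta-t)}$$
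*queries. It uses at most $CL^4\varepsilon^{-2}\log(1/\alpha)$ observations from $R$.*

The proof is in Appendix A.1. Poor overlap delays the decision, but affects neither the level guarantee nor the amount of data required.

### 3.3 The cost in terms of misspecification

Two models that both approximate $R$ must overlap. The next lemma quantifies this at the weight used by the test. For $K_P,K_Q>0$, define
$$\Gamma(t)=K_Q+\frac t2+\sqrt{\frac{t^2}4+K_PK_Q}.\tag{3}$$
Note that $0<\Gamma'(t)<1$, and that
$$\Gamma(0)=K_Q+\sqrt{K_PK_Q},\qquad \Gamma(K_P-K_Q)=K_P+K_Q .$$

**Lemma 2.** *Suppose that $\mathrm{KL}(R\|P)\le K_P$ and $\mathrm{KL}(R\|Q)\le K_Q$. Let $\eta=K_Q/\Gamma(t)$. Then*
$$B(\Delta-t)\ge\min\{\eta,1-\eta\}\,e^{-1-\Gamma(t)}.$$

*Proof.* For an event $A$ with $R(A)=r>0$, the data processing inequality and the bound $(1-r)\log(1-r)\ge-r$ give
$$Q(A)\ge r\exp\{-1-\mathrm{KL}(R\|Q)/r\}.\tag{4}$$
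The right side is increasing in $r$, and the same inequality holds for $P$.

Put $g=\Delta-t$ and $A=\{q\le e^gp\}$, so that $B(g)=Q(A)+e^gP(A^c)$. If $R(A)\ge\eta$, then (4) gives $Q(A)\ge\eta e^{-1-\Gamma(t)}$.

Otherwise $R(A^c)>1-\eta$. Let $u=\Gamma(t)-K_Q$, which satisfies $u=t+K_PK_Q/u$ and $\eta/(1-\eta)=K_Q/u$. Then
$$g-\frac{\mathrm{KL}(R\|P)}{1-\eta}=-\mathrm{KL}(R\|Q)-t-\frac{K_Q}{u}\mathrm{KL}(R\|P)\ge-K_Q-u=-\Gamma(t).$$
Applying (4) to $P$ gives $e^gP(A^c)\ge(1-\eta)e^{-1-\Gamma(t)}$. $\square$

For the unweighted overlap, the usual Cauchy–Schwarz and Jensen argument for the inequality of Bretagnolle and Huber (1979) gives
$$B(0)\ge\frac12\Big(\int\sqrt{pq}\Big)^2\ge\frac12e^{-K_P-K_Q}.\tag{5}$$
Lemma 2 measures what the test gains by working at the weight $\Delta-t$ rather than zero.

### 3.4 Optimality

We prove lower bounds on a class of models that is favorable to MCMC. A distribution $\pi$ has *log-Sobolev constant* $\kappa$ if $\mathrm{Ent}_\pi(f^2)\le2\kappa\,\mathbb E_\pi\|\nabla f\|^2$ for all smooth $f$.

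Let $\mathcal C_d$ be the class of triples $(P,Q,R)$ that satisfy Assumption 1 with $L=d^{10}$, and in which each model has the following properties:

1. The latent variable is Euclidean, and $(x,z)$ has dimension at most $d$.
2. The prior and likelihood have smooth positive densities. The Hessian of the log joint density has operator norm at most $d^{10}$.
3. The prior, and the posterior at every $x$, have log-Sobolev constant $d^{10}$.

Let $\mathcal C_d(K_P,K_Q)$ be the subclass with $\mathrm{KL}(R\|P)\le K_P$ and $\mathrm{KL}(R\|Q)\le K_Q$.

Procedures may be randomized and adaptive, and computation between queries is unrestricted. We also grant two further kinds of query, which the upper bounds do not use. A procedure may draw $(x,z)$ jointly from a model. It may also evaluate the *normalized* prior and likelihood, with all their derivatives, at a chosen point.

We define three costs, each as the smallest $T$ for which a suitable procedure exists.

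- **Testing, $T_{\rm test}$.** The procedure rejects with probability at most $0.05$ on every triple in $\mathcal C_d$ with $\Delta\le t$. It rejects within $T$ queries, with probability at least $0.9$, on every triple in $\mathcal C_d(K_P,K_Q)$ with $\Delta\ge t+1$.
- **Interval estimation, $T_{\rm int}$.** On every triple in $\mathcal C_d$, the probability of returning an interval that misses $\Delta$ is at most $0.05$. On every triple in $\mathcal C_d(K_P,K_Q)$, an interval of length at most one is returned within $T$ queries with probability at least $0.9$.
- **Selection, $T_{\rm sel}$.** The procedure names the better model within $T$ queries, with probability at least $0.9$, on every triple in $\mathcal C_d$ for which $|\Delta|\ge1$ and the smaller of the two divergences is at most $K_Q$.

**Theorem 2 (Optimal exponents).** *There are universal constants $c,C>0$ such that, whenever*
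$$d\ge C,\qquad t\ge0,\qquad K_Q\ge1,\qquad K_Q+t+26\le K_P\le cd,$$
*we have*
$$\begin{aligned}
c\,e^{2K_Q}&\le T_{\rm sel}\le d^Ce^{2K_Q},\\
c\,e^{\Gamma(t)}&\le T_{\rm test}\le d^Ce^{\Gamma(t)},\\
c\,e^{K_P+K_Q}&\le T_{\rm int}\le d^Ce^{K_P+K_Q}.
\end{aligned}$$
*The procedures for testing and interval estimation do not use $K_P$ or $K_Q$. The lower bound for selection holds even under the additional promise that $|\Delta|\ge K_P$.*

The proof is in Appendices A.2 and A.3. All three lower bounds follow from one construction, whose proof is in Appendix A.4.

**Proposition 1.** *Let $d\ge C$ and $0<\eta<1$. Let $H\ge C$ and $\rho\ge1$ be integers with $\log(H\rho)\le cd$, and put $a=\log H$ and $b=\log(H\rho^2)$. There are two random triples, called scenarios 0 and 1, with the following properties.*

*(i) Each belongs to $\mathcal C_d$ with probability at least $0.99$.*

*(ii) Their divergences are as follows, up to additive errors in $[-2,\,2/H]$.*

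| | $\mathrm{KL}(R\Vert P)$ | $\mathrm{KL}(R\Vert Q)$ |
|---|---|---|
| Scenario 0 | $(1-\eta)a$ | $\eta b$ |
| Scenario 1 | $(1-\eta)b$ | $\eta a$ |

*(iii) For any procedure making at most $T$ queries, the laws of its output in the two scenarios are within total variation distance $CT/H$.*

The construction divides the observation space into two regions. Each model concentrates on its own region, and the data place mass $\eta$ on that of $P$. The scenarios differ in the relative volumes of the regions, which local evaluations do not reveal. A procedure must wait for an event of probability about $1/H$ to learn anything about these volumes.

This also explains why a very poor competitor can be expensive to reject. When $K_P\gg K_Q$, the hardest case has $\eta\approx\sqrt{K_Q/K_P}$. Most observations clearly favor $Q$, but a small fraction fall where $Q$ almost never goes. A valid test must exclude the possibility that $Q$ does so badly on this fraction that it loses overall.

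### 3.5 Comparison with the kernel Stein test

The cost of comparing KSDs has no such dependence on $K_P$ and $K_Q$. Take the kernel $(1+\|x-x'\|^2)^{-1/2}$ and one exact posterior draw per observation. The latent Stein kernel $H_p$ of Kanagawa et al. (2019) is positive definite, with diagonal $\|\mathbf s_p(x|z)\|^2+D$. Assumption 1 thus gives $\mathbb E H_p^2\le(L^3+D)^2$, and their U-statistic on $n$ observations has variance at most $2(L^3+D)^2/n$. By Chebyshev's inequality, a difference of $\varepsilon$ in squared KSD can be tested with $d^C\varepsilon^{-2}$ queries throughout $\mathcal C_d$.

By the selection bound, once $K_Q/\log d\to\infty$, no criterion of polynomial cost can reproduce the likelihood ranking throughout this class. This holds even for likelihood differences of order $d$. In that regime, a general-purpose efficient test has to use a different discrepancy.

## 4 Conclusion

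We have constructed a likelihood-ratio test for latent variable models with finite-sample error control, and have identified the optimal exponent in its query cost. Selection, testing and interval estimation have three different exponents. Over $\mathcal C_d$, and in the range of Theorem 2, the test of $\Delta\le0$ has polynomial cost exactly when $K_PK_Q=O(\log^2d)$.

The lower bounds are worst-case statements about black-box models. Additional structure, such as log-concave posteriors together with a normalized joint density, can make the problem easier. Our test also asks for more than the Stein test does: it needs simulators, and posterior draws away from the data. We have not optimized the polynomial factors. Their optimal form, and the cost when the smoothness and log-Sobolev constants do not grow with the dimension, are not determined here.

## A Proofs

This section proves Theorems 1 and 2 and Proposition 1.

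### A.1 Level and cost of the test

*Proof of Theorem 1.* For the analysis, clip $\hat\mu$ and every estimate of $\ell$ to within $\delta$ of its true value. The clipped and original procedures coincide except with probability
$$\frac\alpha4+\sum_{j\ge1}\frac{\alpha}{8j^2}\le\frac\alpha2 .$$

Consider the clipped procedure and condition on $\theta$. The rounds are then independent, and $g=\theta+c_0$ is within $\delta$ of $\Delta-t-\varepsilon/2$. Let $a_j$ and $b_j$ be the probabilities of heads for the $P$-coin and $Q$-coin in round $j$. Each is within a factor $e^\delta$ of its value in (2). Hence
$$\Big|\log\frac{b_j}{a_j}-\Big(\Delta-t-\frac\varepsilon2\Big)\Big|\le3\delta=\frac\varepsilon4 .\tag{6}$$
The walk $S$ moves up with probability $b_j/2$ and down with probability $a_j/2$.

Under $H_0$, (6) gives $b_j\le e^{-\varepsilon/4}a_j$, so
$$b_j(e^{\varepsilon/4}-1)+a_j(e^{-\varepsilon/4}-1)\le0 .$$
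Thus $e^{\varepsilon S/4}$ is a nonnegative supermartingale. The walk reaches $h$ with probability at most $e^{-\varepsilon h/4}\le\alpha/2$, which proves the level bound.

Under $H_1$, (6) gives $a_j\le e^{-\varepsilon/4}b_j$. By the same argument, the walk reaches $-h$ with probability at most $\alpha/2$. Since $g\ge\Delta-t-\varepsilon$, the monotonicity properties of $B$ give $B(g)\ge e^{-\varepsilon}B(\Delta-t)$. The drift in each round therefore satisfies
$$(b_j-a_j)/2\ge c\,\varepsilon B(\Delta-t).$$
By optional stopping and Markov's inequality, with probability at least $0.995$ the walk stops within $n_*=\lceil Ch/(\varepsilon B(\Delta-t))\rceil$ rounds.

By Lemma 1 and Assumption 1, these rounds have expected cost at most $Cn_*L^4\varepsilon^{-2}\log(n_*/\alpha)$. With probability at least $0.995$, their cost is at most $200$ times this bound. Step 2 has smaller cost and is the only step that uses data. A union bound completes the proof. $\square$

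### A.2 Upper bounds in Theorem 2

**Testing.** Apply Theorem 1 with $\varepsilon=1$ and $\alpha=0.05$. In the stated range, $2K_Q\le\Gamma(t)\le K_P+K_Q$, so $1/\Gamma(t)\le\eta\le1/2$ in Lemma 2. Hence $B(\Delta-t)\ge e^{-1-\Gamma(t)}/\Gamma(t)$, and the bound follows.

**Interval estimation.** For every $i\in\mathbb Z$, run Algorithm 1 with margin $i/4$, resolution $1/4$ and level $0.005/(1+i^2)$. Run a second family of tests with $P$ and $Q$ exchanged. A rejection asserts $\Delta>i/4$ in the first family and $-\Delta>i/4$ in the second. Since $\sum_i(1+i^2)^{-1}<4$, all assertions are correct with probability at least $0.96$.

Interleave the tests so that, after stage $j$, each test with index $i$ has been allowed $\lfloor j/(1+i^2)\rfloor$ queries. This uses at most $8j$ queries in total. Stop when the assertions confine $\Delta$ to an interval of length at most one.

Each family contains a test whose target, $\Delta$ or $-\Delta$, exceeds its margin by an amount in $[1/4,1/2)$. On $\mathcal C_d(K_P,K_Q)$, its index satisfies $|i|\le4K_P+2$, and its weighted overlap is at least $B(0)$. By (5) and Theorem 1, both of these tests reject by stage $d^Ce^{K_P+K_Q}$ with probability at least $0.97$. The procedure has then stopped.

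**Selection.** Write $K=K_Q$. Evaluate $\ell$ to accuracy one at $CK^2$ observations, and let $\theta$ be a median of the results. Choose the failure probabilities of these evaluations to sum to $0.005$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.99$,
$$\min\{R(\ell\ge\theta-1),\,R(\ell\le\theta+1)\}\ge r:=\frac12-\frac1{8K}.$$
Here $r\ge3/8$ and $K/r\le2K+1$. By (4), if a model has divergence at most $K$, its exact coin at threshold $\theta$ shows heads with probability at least $\tau=e^{-2K-4}$.

Toss each coin $\lceil C/\tau\rceil$ times, again evaluating $\ell$ to accuracy one with total failure probability $0.005$. Discard a model if its frequency of heads is below $\tau/(2e)$. After clipping, the probability of heads in each toss is within a factor $e$ of the exact one. By Chernoff's bound, the following therefore hold together with probability at least $0.99$:

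- a model whose exact probability is at least $\tau$ is kept;
- a model whose exact probability is at most $\tau/(4e^2)$ is discarded.

If a model is discarded, its divergence exceeds $K$, and we correctly return the other. If neither is discarded, both probabilities in (2) exceed $\tau/(4e^2)$. The smaller of them is at most $B(0)$, so $B(0)\ge\tau/(4e^2)$.

In this last case, run Algorithm 1 with $t=0$, $\varepsilon=1$ and $\alpha=0.01$ for $d^C/\tau$ queries. Return $Q$ if it rejects and $P$ otherwise. By Theorem 1, the answer is correct with probability at least $0.98$. By Markov's inequality, the earlier steps cost at most $d^C/\tau$ with probability at least $0.99$. The total failure probability is below $0.1$. $\square$

### A.3 Lower bounds in Theorem 2

Gaussian location models with an irrelevant Gaussian latent variable show that each task needs at least one query. By decreasing $c$, we may therefore assume that the exponent in question exceeds any fixed constant.

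**Testing.** Write $\Gamma=\Gamma(t)$, $\eta=K_Q/\Gamma\le1/2$ and $g=K_P-K_Q-t\ge26$. From (3),
$$\eta\Gamma=K_Q,\qquad(1-\eta)(\Gamma+g)=K_P,\qquad(1-\eta)\Gamma-\eta(\Gamma+g)=t.\tag{7}$$
Choose integers $H$ and $\rho$ such that
$$\Gamma-41\le a\le\Gamma-40,\qquad\Gamma+g-22\le b\le\Gamma+g-20 .$$
Then $\log(H\rho)\le b\le2K_P$, so Proposition 1 applies.

In scenario 1, since $\eta\ge1/\Gamma$ and $H\ge\Gamma$,
$$\mathrm{KL}(R\|Q)\le K_Q-40\eta+2/H\le K_Q,\qquad K_P-24\le\mathrm{KL}(R\|P)\le K_P .$$
In particular, $\Delta\ge t+2$. In scenario 0, (7) gives
$$\Delta\le(1-\eta)a-\eta b+3\le t-40(1-\eta)+22\eta+3<t .$$
A successful test thus rejects within $T$ queries with probability at least $0.89$ in scenario 1 and at most $0.06$ in scenario 0. Proposition 1(iii) gives $T\ge cH\ge ce^\Gamma$.

**Interval estimation.** Use the preceding construction with margin $t'=K_P-K_Q-26\ge0$. Consider the event that an interval contained in $(t',\infty)$ is returned within $T$ queries. It has probability at least $0.84$ in scenario 1 and at most $0.06$ in scenario 0. Hence $T\ge ce^{\Gamma(t')}$. Since $\Gamma'<1$, we have $\Gamma(t')\ge K_P+K_Q-26$.

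**Selection.** Take $\eta=1/2$, $H=\lfloor e^{2K_Q-1}\rfloor$ and $\rho=\lceil e^{K_P+3}\rceil$. In each scenario, the better model has divergence at most $K_Q$, and $|\Delta|\ge\log\rho-3\ge K_P$. The better model is $P$ in scenario 0 and $Q$ in scenario 1. Proposition 1(iii) gives $T\ge cH$. $\square$

### A.4 Construction of the two scenarios

*Proof of Proposition 1.* We use the constructions and notation of Appendix B. Set
$$k=\lfloor d/6\rfloor,\qquad D=2k,\qquad J=H\rho,\qquad N=J^4,\qquad\sigma^2=k^{-9}.$$
The hypothesis on $H\rho$ ensures that $J^5\le2^{k-1}$.

In scenario 1, draw a random structure from Appendix B.2 with sizes $(n_0,n_1)=(\rho N,N)$. In scenario 0, use sizes $(N,\rho N)$. In either case, also draw an independent structure with the sizes exchanged. Let $\pi_i$ and $\pi_i^*$ be the normalized densities of network $i$ in the first and second structures.

For $i=0,1$, define a model with latent variable $z=(z',z'')\in\mathbb R^D\times\mathbb R^D$ by
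$$z\sim\pi_i\otimes\pi_i^*,\qquad x|z\sim\mathcal N(z',\sigma^2I).$$
Model 0 is $P$ and model 1 is $Q$. Let $\nu_i$ be the average of $\Psi_e$ over the permutation edges within $V_i$ in the first structure, and put
$$R=\{\eta\nu_0+(1-\eta)\nu_1\}*\mathcal N(0,\sigma^2I).$$

The normalizing constant of network $i$ is $w_0+2n_i+3n_{1-i}/J$. The normalizing constant of the prior is the product of this expression over the two orderings of the sizes. It is therefore known, and is the same in both scenarios. This is the purpose of $z''$.

*(i) Regularity.* By Lemma 4(a), all four networks are expanding with probability at least $0.99$. On this event, Lemma 3 and tensorization show that both priors have log-Sobolev constant $Ck^4$. The Hessians of the log joint densities have norm at most $Ck^9$.

The posterior is the product of $\pi_i^*$ and a density in $z'$ proportional to
$$e^{G(z')}\,\mathcal N(z';\tilde x,\tilde\sigma^2I).$$
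Here $\tilde\sigma\le\sigma$, and $\tilde x$ is a convex combination of $x$ and $(o,o)$ with known weights. Since $k^9-Ck^8\ge1$, this density is $1$-strongly log-concave. Every posterior thus has log-Sobolev constant $Ck^4$.

Since $0\le G\le Ck^2$, the posterior density of $z'$ is at most $e^{Ck^2}$ times its Gaussian factor. Gaussian tail bounds give
$$\Pr(\|z'-\tilde x\|>1/2\mid x)\le e^{-k},\qquad\mathbb E[\|z'-\tilde x\|^2\mid x]\le1.\tag{8}$$
The conditional score $(z'-x)/\sigma^2$ therefore has posterior second moment at most $Ck^{19}(1+\|x\|^2)$. Also, $\mathbb E(1+\|x\|^2)^2\le Ck^2$ under $P$, $Q$ and $R$. Identity (1) holds because the likelihood is Gaussian. For large $d$, the triple belongs to $\mathcal C_d$.

*(ii) Divergences.* Fix $i$, and let $M$ be the marginal of model $i$. Let $r$ be the weight of $\nu_{1-i}$ in $R$, and put $\lambda=n_{1-i}/(Jn_i)\in[2^{-k},1/H]$. Then $\pi_i$ is proportional to
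$$\nu_i+\lambda\nu_{1-i}+\text{(a measure of mass at most }\lambda).$$
Data processing, applied to the mixture weights, gives
$$\mathrm{KL}(R\|M)\le r\log(1/\lambda)+\log(1+2\lambda)\le r\log(1/\lambda)+2/H .$$

The first coordinate lies in $[-1,1]$ under $\nu_0$ and in $[3,5]$ under $\nu_1$. Let $A$ be the half-space bounded by $\{x_1=2\}$ that contains the support of $\nu_{1-i}$. Then $R(A)\ge r(1-e^{-k^9/2})$ and $M(A)\le3\lambda$. Hence
$$\mathrm{KL}(R\|M)\ge R(A)\log\frac1{M(A)}-\log2\ge r\log(1/\lambda)-2 .$$
In scenario 1, $\log(1/\lambda)$ equals $b$ for $P$ and $a$ for $Q$. In scenario 0 these values are exchanged. This proves (ii).

*(iii) Indistinguishability.* We simulate each query using the draws and lookups of Appendix B.2, by a rule that does not depend on the scenario. Two initial draws supply the roots.

- The likelihood is known. The normalized prior and its derivatives at a point are determined by four lookups, by Lemma 3(b).
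- A sample from $\nu_i$ needs one draw and one lookup. This simulates an observation from $R$ exactly.
- To sample a model, replace $\pi_i$ by $\nu_i$, and make the same replacement in the second structure. Each replacement has total variation error at most $2/H$.
- To sample a posterior, treat $z''$ in the same way. Draw $z'$ from its posterior restricted to the ball of radius $1/2$ about $\tilde x$. Two lookups determine this distribution, and by (8) the error is at most $e^{-k}\le1/H$.

Thus $T\ge1$ queries are simulated by at most $4T+2$ requests, with total error at most $4T/H$. Apply Lemma 4(b) to each of the two independent structures in turn. In either scenario, the output is within $CT/H$ of the output obtained from two ideal responders. The latter does not depend on the scenario. $\square$

## B Auxiliary results

The first result turns a graph into a smooth density. Its proof uses the decomposition method (Madras and Randall, 2002). The second constructs graphs whose sizes are hidden. That local exploration reveals little about a random regular graph is a familiar idea (Goldreich and Ron, 2002; Ben-Hamou et al., 2018), as is the use of random labels (Childs et al., 2003). Here we link two such graphs so that their size ratio stays hidden for a prescribed number of queries. Throughout, $k$ is sufficiently large.

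### B.1 A smooth density from a network

A *network* is a directed multigraph whose vertices are distinct points of $\{0,4\}^k$. It has at most $3\cdot2^k$ edges, weights $c_e\in[2^{-k},1]$, and a root $o$ that is the tail of some edge. It is *expanding* if, for every function $F$ on the vertices, there is a constant $\bar F$ with
$$\sum_{e=(v,v')}c_e\{F(v)-\bar F\}^2\le16\sum_{e=(v,v')}c_e\{F(v)-F(v')\}^2.\tag{9}$$

Let $D=2k$. Let $\psi$ be the probability density proportional to $e^{-U}$ on $(-1,1)^D$ and zero elsewhere, where $U(z)=\sum_j(1-z_j^2)^{-1}$. We call its translates *bumps*.

For an edge $e=(v,v')$, consider the path
$$(v,v)\to(v,v')\to(v',v')$$
in $\mathbb R^D$, and divide each of its two segments into $k$ equal steps. Let $\Psi_e$ be the average of the $2k+1$ bumps centered at the resulting points. Let $\gamma$ be the density of $\mathcal N((o,o),I/(8D))$, and put $w_0=e^{-k^2}$. Define
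$$\tilde\pi=w_0\gamma+\sum_ec_e\Psi_e,\qquad\pi=\frac{\tilde\pi}{w_0+\sum_ec_e}.$$

**Lemma 3.**

*(a) We have $\tilde\pi=w_0\gamma e^G$ for a smooth function $G$ with $0\le G\le Ck^2$ and $\|\nabla^2G\|\le Ck^8$.*

*(b) On the ball of radius $1/2$ about $y=(y',y'')$, the function $\tilde\pi$ is determined by $o$ and the weighted edges at the two points obtained by rounding $y'$ and $y''$ to $\{0,4\}^k$.*

*(c) If the network is expanding, then $\pi$ has log-Sobolev constant $Ck^4$.*

*Proof.* (a) Index the bumps by $i$, with densities $\psi_i$, potentials $U_i$ and weights $w_i\le1$ in $\tilde\pi$. There are at most $e^{Ck}$ of them. Where $\psi_i>0$, put $G_i=\log\{w_i\psi_i/(w_0\gamma)\}$. Then $G=\log(1+\sum_ie^{G_i})$, with the sum over the bumps that are positive at the given point.

All bumps are supported in $[-1,5]^D$, and $U_i\ge D$. For some $\Lambda=Ck^2$, it follows that
$$G_i\le\Lambda-U_i,\qquad\|\nabla G_i\|^2+\|\nabla^2G_i\|\le CU_i^4 .$$
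The first inequality gives the bound on $G$. With $\omega_i=e^{G_i-G}$, we have $\sum_i\omega_i\le1$, $\nabla G=\sum_i\omega_i\nabla G_i$, and
$$\nabla^2G=\sum_i\omega_i\big(\nabla^2G_i+\nabla G_i\nabla G_i^\top\big)-\nabla G\,\nabla G^\top .$$
Hence $\|\nabla^2G\|\le C\sum_i\omega_iU_i^4$. The terms with $U_i\le2\Lambda$ sum to at most $16\Lambda^4$. The others have $\omega_i\le e^{-U_i/2}$ and sum to at most one.

(b) The center of a bump on $(v,v')$ has first half $v$ or second half $v'$. If its support meets the ball, that vertex is within $3/2$ of the corresponding half of $y$ in the maximum norm. It is therefore the rounded point.

(c) Every mixture component is $2$-strongly log-concave. By the Bakry–Émery criterion, each has log-Sobolev and Poincaré constant $1/2$. Fix a bounded smooth $f$. Let $W$ be the sum of its variances under the components, weighted as in $\tilde\pi$. Then $W\le\frac12\int\|\nabla f\|^2\tilde\pi$.

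Let $f_{e,j}$ and $V_{e,j}$ be the mean and variance of $f$ under the $j$th bump of edge $e$. Let $F(v)$ be its mean under the bump at $(v,v)$.

Consecutive centers are at most $4/\sqrt k$ apart. The Fisher information matrix of $\psi$ is a universal multiple of the identity, so consecutive bumps have Hellinger distance at most $C/\sqrt k$. Their pointwise minimum thus has mass at least $1/2$. Integrating
$$(f_{e,j}-f_{e,j-1})^2\le2(f-f_{e,j})^2+2(f-f_{e,j-1})^2$$
against this minimum gives $(f_{e,j}-f_{e,j-1})^2\le4(V_{e,j}+V_{e,j-1})$. By the Cauchy–Schwarz inequality along each path,
$$\sum_{e=(v,v')}c_e\max_j\{f_{e,j}-F(v)\}^2\le Ck^2W.\tag{10}$$
The last bump of $e$ has mean $F(v')$. Combining (9) and (10) therefore gives
$$\sum_{e=(v,v')}c_e\{F(v)-\bar F\}^2\le Ck^2W.\tag{11}$$

It remains to treat the Gaussian component. The ball of radius $1/2$ about $(o,o)$ has $\gamma$-mass at least $1/2$. On this ball, $\gamma\le e^{Ck\log k}$, while a weighted bump at the root is at least $e^{-Ck}$. Hence $w_0\gamma$ is dominated there by that weighted bump. Integrating as above gives
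$$w_0\{\mathbb E_\gamma f-F(o)\}^2\le4W.$$
Since $w_0\le c_e$ for every edge, (11) also bounds $w_0\{F(o)-\bar F\}^2$.

Together these estimates give $\int(f-\bar F)^2\tilde\pi\le Ck^2W$. Thus $\pi$ has Poincaré constant $Ck^2$.

Every normalized mixture weight is at least $e^{-2k^2}$. Decomposing entropy into its parts within and between components gives
$$\mathrm{Ent}_\pi(f^2)\le\mathbb E_\pi\|\nabla f\|^2+2k^2\,\mathbb E_\pi f^2 .$$
Rothaus's lemma states that $\mathrm{Ent}_\pi(f^2)\le\mathrm{Ent}_\pi\{(f-\mathbb E_\pi f)^2\}+2\mathrm{Var}_\pi f$ (Bakry et al., 2014, Section 5.1). Apply the last display to $f-\mathbb E_\pi f$ and use the Poincaré inequality. This gives log-Sobolev constant $Ck^4$. $\square$

### B.2 Two linked graphs of hidden size

Let $J=H\rho$ and $N=J^4$, where $H\ge4$ and $J^5\le2^{k-1}$. Let $(n_0,n_1)$ be $(N,\rho N)$ or $(\rho N,N)$. A *random structure* consists of disjoint sets $V_0,V_1$ of these sizes, with the following independent uniform choices for $i=0,1$:

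- an injective labeling of $V_i$ by points of $\{0,4\}^k$ with first coordinate $4i$;
- two permutations $\chi_1,\chi_2$ of $V_i$;
- a partition of $V_i$ into blocks of size $J$, and an injection of these blocks into $V_{1-i}$.

The image of a block is its *hub*. Write $\varphi(v)$ for the hub of the block containing $v$. The root is an independent uniform element of $V_0$. We identify vertices with their labels.

*Network $i$* has the following edges:

- $(v,\chi_1v)$ and $(v,\chi_2v)$ for $v\in V_i$, with weight $1$;
- $(v,\chi_1v)$, $(v,\chi_2v)$ and $(v,\varphi(v))$ for $v\in V_{1-i}$, with weight $1/J$.

There are two kinds of *request*. A *draw* returns a uniform vertex from a specified side. A *lookup* at a point of $\{0,4\}^k$ reports whether it is a vertex $v$. If so, it returns $\chi_1^{\pm1}v$, $\chi_2^{\pm1}v$, $\varphi(v)$ and the set $\varphi^{-1}(v)$. A lookup thus determines the weighted edges at that point in both networks.

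**Lemma 4.**

*(a) Both networks are expanding with probability tending to one as $N\to\infty$.*

*(b) There is an ideal responder, not depending on the ordering of the sizes, whose transcript for any $T$ adaptive requests is within total variation distance $12T/H$ of the true transcript.*

*Proof.* (a) Friedman (2008) shows that, for any fixed $\epsilon>0$, the $4$-regular multigraph generated by two uniform permutations has second adjacency eigenvalue at most $2\sqrt3+\epsilon$ with probability tending to one. Suppose that this eigenvalue is at most $7/2$ on both sides. With $\bar F$ the average of $F$ over $V_i$,
$$\sum_{v\in V_i}\{F(v)-\bar F\}^2\le2\sum_{v\in V_i}\sum_{j=1}^2\{F(v)-F(\chi_jv)\}^2 .$$
For network $i$, the left side of (9) equals
$$2\sum_{v\in V_i}\{F(v)-\bar F\}^2+\frac3J\sum_{v\in V_{1-i}}\{F(v)-\bar F\}^2 .$$
Each hub has $J$ preimages, so this is at most
$$8\sum_{v\in V_i}\{F(v)-\bar F\}^2+\frac6J\sum_{v\in V_{1-i}}\{F(v)-F(\varphi(v))\}^2 .$$
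Inequality (9) follows.

(b) We may assume that $T\le H$. Expose the structure only as requests require it, and call a vertex *seen* once its label has been exposed. On a lookup at a seen vertex $v$, expose whichever of the following are not yet known:

1. the four permutation neighbors of $v$;
2. the entire block containing $v$, and its hub;
3. whether $v$ is itself a hub.

Stop at the first of three bad events: a lookup at an unseen label finds a vertex; a draw or a new exposure in steps 1–2 produces a vertex already seen; or step 3 finds a hub. Until then, the number of seen vertices is at most
$$M=T(J+4)\le2TJ\le N/2 .$$
Given the exposures so far, the remaining choices are uniform subject to those exposures.

A lookup at an unseen label finds a vertex with conditional probability at most
$$\frac{\rho N}{2^{k-1}-M-T}\le\frac2H .$$
Each drawn or newly exposed vertex is uniform on one side with some seen vertices removed. It has been seen with probability at most $2M/N$. Repetitions therefore have total probability at most $2M^2/N\le8T/H$. Finally, a vertex of $V_i$ with unknown status is a hub with probability at most
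$$\frac{n_{1-i}/J}{n_i-M}\le\frac{2\rho}J=\frac2H .$$
The probability of any bad event is at most $12T/H$.

The ideal responder follows the same exposure rules, with three changes. It declares every unseen label absent, supplies a new vertex at every draw or exposure, and answers no in step 3. New vertices receive uniform labels on the appropriate side, among those not yet seen or declared absent. These rules do not involve $n_0$ or $n_1$.

Conditional on the past and on its not being bad, each true exposure has the law of the ideal one. The two transcripts can therefore be coupled to agree until the first bad event. $\square$
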